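# Basin hopping as an approximation scheme, with application to the molecular cluster problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liao's algorithm for global optimization moves the current local minimizer a random distance in a random direction, minimizes locally, and keeps the result if it is better. We ask how many iterations it needs to come within a relative error $\varepsilon$ of the least Lennard-Jones energy of $N$ atoms. We assume that each local minimization begins with a phase of steepest descent and returns no two atoms closer than $2/5$. For fixed $\varepsilon$ and every starting configuration, the expected number of iterations is at most $\exp(O(N^{2/3}\log^{1/3}N))$. If the descent phase includes a sufficiently small quadratic penalty, of the kind Liao introduced for another purpose, the number is polynomial in $N$, with a degree that depends on $\varepsilon$. No structural assumption on the energy landscape is used. A smooth separable example shows that, in the general estimates behind these results, the exponent $2/3$ is sharp and the spherical step cannot be replaced by a step drawn from a cube.

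**Key words.** global optimization, basin hopping, approximation scheme, partially separable structure, Lennard-Jones potential function.

## 1 Introduction

A standard test for methods of global optimization is the problem

$$E_N=\min_{x\in\mathcal R^{3N}} f(x),\qquad f(x)=\sum_{i<j}h(\|x_i-x_j\|),\qquad h(r)=r^{-12}-2r^{-6},\tag{1}$$

where $x_1,\dots,x_N\in\mathcal R^3$ are the positions of $N$ atoms. Liao [8] proposed to solve it by repeated local minimization from points $x+rd$, where $x$ is the best local minimizer found so far, $d$ is a random unit vector and $r$ is uniform on an interval. Methods of this type are now called monotonic basin hopping (see Wales and Doye [11] and Leary [7]). In the build-up variant of the method, Liao also adds a penalty $\delta\|y-x\|^2$ to the objective function in order to track a path of minimizers [8, eq. (10)].

These methods work well in practice, but the theory does not explain why. The bound in [8] on the expected number of iterations exceeds $4^n$ in $n$ variables, whatever the target set. Lauga, Molinari and Vaiter [6] recently proved convergence of a proximal form of basin hopping, based on weighted averages of minimized samples, for coercive functions with a unique global minimizer. Their convergence theorems ask for a sufficiently large sample, without a bound in terms of $n$. Herman et al. [4] argue that basin hopping can be trapped even on separable functions. We know of no subexponential guarantee for basin hopping on problem (1).

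We ask whether Liao's algorithm is an *approximation scheme*: does it reach the energy $(1-\varepsilon)E_N$ quickly from every start? A purpose-built method can reach this energy easily, by taking many copies of one good cluster of bounded size. The question is whether a search that knows nothing about atoms can do so. There are discrete precedents. Local search is an approximation scheme for some geometric problems (Chan and Har-Peled [1], Mustafa and Ray [10]), and restarted random bit mutation gives one for the partition problem (Witt [12]). Those searches can change a few variables and leave the others alone. A random direction disturbs every atom, and the damage can far exceed the gain.

Under the two assumptions on the local procedure stated in the abstract, we show that the algorithm with a small penalty needs only polynomially many iterations. Without the penalty it needs at most $\exp(N^{2/3+o(1)})$. The proof has three parts.

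- Every iterate of energy above $(1-\varepsilon)E_N$ can be improved by a displacement $w$ whose length is bounded independently of $N$.
- With inverse polynomial probability, a spherical step equals $w$ plus an error that is small in each coordinate, although its total length is large.
- Penalized steepest descent removes this error and preserves the gain. Without the penalty the same holds for a smaller, less probable error.

Section 2 describes the algorithm and proves upper and lower bounds for general functions. Section 3 treats the cluster problem and contains the main result, Theorem 3.1. Section 4 discusses the limits of the results.

## 2 The model algorithm

Let $n\ge2$ and let $f$ be a $C^3$ function on an open set $\Omega\subset\mathcal R^n$. We assume that $f$ is bounded below and tends to $+\infty$ at every boundary point of $\Omega$. The symbol $\|\cdot\|$ denotes the $l_2$ norm. LOCMIN is any measurable procedure that returns a local minimizer whose value is no greater than that of its input. The parameters are $R>0$, $T>0$ and $\delta\in[0,1]$.

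**Algorithm 1**

*Initialization.* Given $\bar x_0\in\Omega$, set $x=\mathrm{LOCMIN}(\bar x_0)$.

*Repeat*

(1). Draw $d$ uniformly from the unit sphere and, independently, $r$ uniformly from $(0,R)$. Set $z=x+rd$. If $z\notin\Omega$, the iteration ends.

(2). Let $F(y)=f(y)+\delta\|y-x\|^2$. Follow the path $y'=-\nabla F(y)$, $y(0)=z$, up to time $T$.

(3). Compute $\bar x=\mathrm{LOCMIN}(y(T))$. If $f(\bar x)<f(x)$, replace $x$ by $\bar x$.

*End*

The path exists for all time, because $F$ decreases along it and its length up to time $t$ is at most $(t(F(z)-\inf f))^{1/2}$. We have $f(\bar x)\le F(y(t))$ for every $t\le T$. For $\delta=0$ this is Algorithm 2 of [8], with a local procedure that begins by steepest descent. Every trial point counts as one iteration.

As in [8], let $P_1$ denote the law of the step $rd$. The letter $\xi$ denotes a standard Gaussian vector in $\mathcal R^n$.

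**Proposition 2.1** *There is an absolute constant $c>0$ with the following property. If $A=-A$ is a Borel set, $w+A$ lies in the closed ball of radius $R$ about $0$, and $\sigma>0$, then*

$$P_1(w+A)\ge \frac{c\,\sigma}{R}\,e^{-\|w\|^2/(2\sigma^2)}\,\mathrm{Prob}(\sigma\xi\in A).$$

**Proof.** Both $rd$ and $\sigma\xi$ have a uniform direction that is independent of the length. By Stirling's formula the density of $\|\xi\|$ is bounded by an absolute constant. Hence $P_1(w+A)\ge(c\sigma/R)\,\mathrm{Prob}(\sigma\xi\in w+A)$. Shifting the Gaussian density and using $A=-A$ gives

$$\mathrm{Prob}(\sigma\xi\in w+A)=e^{-\|w\|^2/(2\sigma^2)}\,\mathbf E\big[\cosh(w^T\xi/\sigma)\,1_{\{\sigma\xi\in A\}}\big],$$

and $\cosh\ge1$. □

We next describe the smoothness that we need. Fix $M\ge1$, let $x$ be a local minimizer, and let $H=\nabla^2f(x)$, which is positive semidefinite. We assume that every point $p=x+u$ with $\|u\|_\infty\le1/M$ lies in $\Omega$. We consider the following conditions, required for all such $p$.

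**(R1)** $\|H\|_\infty\le M$, and $\|\nabla f(p)-Hu\|_q\le M\|u\|_\infty\|u\|_q$ for $q=2,\infty$.

**(R2)** If $p+v\in\Omega$ and $g=\nabla f(p+v)-\nabla f(p)$, then $\|g-\nabla^2f(p)v\|_1\le M\|v\|(\|v\|+\|g\|)$.

**(R3)** $\|e^{-tH}\|_\infty\le M(1+t)^2$ for $t\ge0$.

For $K\ge1$ we call $w$ a *$K$-move* at $x$ if $\|w\|\le K$, $f(x+w)\le f(x)-1/K$, and for all $p$ as above

$$p+w\in\Omega,\qquad\|\nabla f(p+w)-\nabla f(p)\|\le M\|w\|.\tag{2}$$

For example, let $f$ be partially separable on $\mathcal R^n$. Suppose that each element function has boundedly many variables and bounded second and third derivatives, and that each variable occurs in boundedly many elements. Then Taylor's formula gives (R1), (R2) and (2) with $M$ independent of $n$. If $f$ is separable, then $H$ is diagonal and (R3) holds as well.

In the rest of this section, $c$ and $C$ are positive constants that depend only on $M$.

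The next proposition compares the descent path with a reference path that stays near $x$. It allows the descent path to pass through nonconvex regions and to travel arbitrarily far. The quantity $\Psi$ in the proof is a relative energy, in the spirit of Dafermos [2].

**Proposition 2.2** *Let $x$ satisfy (R1) and (R2), and let $w$ be a $K$-move. Let $p(t)=x+u(t)$, $0\le t\le T$, be a $C^1$ path with $\|u(t)\|_\infty\le1/M$ and $\|u'(t)\|_\infty\le1/M$. Put*

$$\beta=M\int_0^T(1+t)\|u'\|_\infty\,dt,\qquad Z=\int_0^T\|p'+\nabla F(p)\|^2dt,\qquad\Gamma=\|\nabla F(p(T))\|.$$

*If $\beta\le1/48$, then the path in step (2) with $y(0)=x+w+u(0)$ satisfies*

$$F(y(T))\le F(p(T))-\frac1K+K^2\big(\delta+2M^2\|u(0)\|_\infty+12\beta\big)+2Z+K\Gamma+2T\Gamma^2.\tag{3}$$

**Proof.** Put $v=y-p$, $G=\nabla F(y)-\nabla F(p)$, $\rho=p'+\nabla F(p)$ and $b=\|u'\|_\infty$. Then $v(0)=w$ and $v'=-G-\rho$. With $D=\int_0^T\|G\|^2dt$ we have

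$$\|v(t)\|\le K+\sqrt{tD}+\sqrt{tZ}.\tag{4}$$

Let $\Psi=F(y)-F(p)-\nabla F(p)^Tv$, and let $g=\nabla f(y)-\nabla f(p)=G-2\delta v$. Differentiation gives

$$\Psi'=-\|G\|^2-G^T\rho+(g-\nabla^2f(p)v)^Tp'.$$

By (R2) and $Mb\le1$, the last term is at most

$$Mb\|v\|(3\|v\|+\|G\|)\le4Mb\|v\|^2+\tfrac14\|G\|^2.$$

Also $|G^T\rho|\le\frac14\|G\|^2+\|\rho\|^2$. Integrating and using (4), we obtain

$$\Psi(T)\le\Psi(0)-\tfrac12D+Z+12\beta(K^2+D+Z)\le\Psi(0)-\tfrac14D+\tfrac54Z+12\beta K^2.$$

Again by (4),

$$\nabla F(p(T))^Tv(T)\le K\Gamma+\tfrac14D+\tfrac14Z+2T\Gamma^2.$$

When we add these two inequalities, $D$ cancels.

It remains to bound $\Psi(0)$. For $0\le s\le1$ let $p_s=x+su(0)$ and $a(s)=f(p_s+w)-f(p_s)-\nabla f(p_s)^Tw$. Then $a(0)\le-1/K$. By (R2) and (2), $|a'(s)|\le2M^2K^2\|u(0)\|_\infty$. Since $\Psi(0)=a(1)+\delta\|w\|^2$, inequality (3) follows. □

### 2.1 The algorithm with the penalty

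**Theorem 2.3** *Let $x$ satisfy (R1)–(R3), and let $w$ be a $K$-move. Suppose that $0<\delta\le1/(4K^3)$, $T\ge4\delta^{-1}\log(n/\delta)$ and $R\ge\|w\|+\sqrt n$. Then every trial point with $\|z-x-w\|_\infty\le c\delta^5$ yields $f(\bar x)\le f(x)-1/(2K)$. One iteration achieves this decrease with probability at least $R^{-1}n^{-C\delta^{-11}}$.*

**Proof.** It suffices to treat $T=4\delta^{-1}\log(n/\delta)$. Let $\eta=c\delta^5$, with $c$ small enough for the inequalities below. Let $p=x+u$ be the steepest descent path of $F$ with $u(0)=z-x-w$, so that $Z=0$.

Since $1+t\le(4/\delta)e^{\delta t/4}$, condition (R3) gives

$$\|e^{-t(H+2\delta I)}\|_\infty\le\Lambda e^{-3\delta t/2},\qquad\Lambda=16M/\delta^2.$$

We may assume $2\Lambda\eta\le1/M$. As long as $\|u(s)\|_\infty\le2\Lambda\eta e^{-\delta s}$ on $[0,t]$, variation of constants and (R1) give

$$\|u(t)\|_\infty\le\Lambda\eta\,e^{-3\delta t/2}\big(1+8M\Lambda^2\eta/\delta\big)\le\tfrac32\Lambda\eta\,e^{-\delta t}.$$

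By continuity this bound holds for all $t\ge0$. Using (R1) once more,

$$\|u'(t)\|_\infty\le4M\|u(t)\|_\infty\le8M\Lambda\eta\,e^{-\delta t}\le e^{-\delta t}/M.$$

Therefore $\beta\le16M^2\Lambda\eta/\delta^2=256M^3c\,\delta$. We can thus arrange that $2M^2\eta+12\beta\le\delta/2$, which also gives $\beta\le1/48$.

At time $T$ we have $\Gamma\le\sqrt n(\delta/n)^4$ and

$$F(p(T))-f(x)=\int_T^\infty\|u'\|^2dt\le\delta^7/2.$$

Moreover $K\Gamma\le\delta^3/4$ and $2T\Gamma^2\le8\delta^6$. These three quantities have sum at most $\delta/2$. Now (3) gives

$$F(y(T))\le f(x)-1/K+2\delta K^2\le f(x)-1/(2K).$$

Finally, apply Proposition 2.1 with $A=[-\eta,\eta]^n$ and $\sigma=\eta/\sqrt{2\log 4n}$. Then $\mathrm{Prob}(\sigma\xi\in A)\ge1/2$, and the exponential factor is at least $(4n)^{-K^2/\eta^2}$. Since $K^2\le1/\delta$, the probability bound follows. □

The set of successful trial points thus contains a cube whose side does not depend on $n$.

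### 2.2 The algorithm without the penalty

When $\delta=0$ the Hessian may be singular, and a perturbation of $x$ need not return to $x$. We use the linearized path as the reference path instead.

**Theorem 2.4** *Let $x$ satisfy (R1) and (R2), and let $w$ be a $K$-move. Suppose that $\delta=0$, $T\ge n^{1/3}$ and $R\ge\|w\|+\sqrt n$. Then one iteration decreases $f$ by at least $1/(2K)$ with probability at least*

$$R^{-1}\exp\big(-CK^8n^{2/3}\log^{1/3}n\big).$$

**Proof.** Let $\lambda=\sqrt{\log2n}$. It suffices to estimate $f(y(T))$ for $T=(n/\lambda^2)^{1/3}$, which lies in $[1,n^{1/3}]$. For $\kappa\in(0,1]$ to be chosen, put $\sigma=\kappa/(\lambda T)$. Then $\sigma^2n=\kappa^2T$. Let

$$u(t)=\sigma e^{-tH}\xi,\qquad q(t)=\|u(t)\|_\infty\|u(t)\|.$$

Each coordinate of $u(t)$ is a centered Gaussian variable with standard deviation at most $\sigma$. For $u'(t)=-Hu(t)$ the corresponding bound is

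$$\sigma\|He^{-tH}\|\le\sigma\min(M,1/t)\le2M\sigma/(1+t).$$

A centered Gaussian vector $X$ whose coordinates have standard deviations at most $s$ satisfies $\mathbf E\|X\|_\infty^4\le Cs^4\lambda^4$ and $\mathbf E\|X\|^4\le3s^4n^2$. Hence

$$\mathbf E\|u(0)\|_\infty\le C\kappa,\qquad\mathbf E\beta\le C\kappa,\qquad\mathbf Eq(t)^2\le C\kappa^4/T,\qquad\mathbf E\big[q(T)\|u(T)\|\big]\le C\kappa^3.$$

Diagonalizing $H$ gives

$$\mathbf E\,u(T)^THu(T)\le\sigma^2n/T=\kappa^2,\qquad\mathbf E\|Hu(T)\|^2\le\sigma^2n/T^2=\kappa^2/T.$$

Consequently the nonnegative variable

$$W=\|u(0)\|_\infty+\beta+\int_0^Tq^2dt+u(T)^THu(T)+q(T)\|u(T)\|+\sqrt T\big(\|Hu(T)\|+q(T)\big)$$

has mean at most $C\kappa$. It is an even function of $\sigma\xi$. The set $A$ of values of $\sigma\xi$ for which $W\le2C\kappa$ is therefore symmetric, and it has probability at least $1/2$.

For $t\le T$ we have $\|u(t)\|_\infty\le\|u(0)\|_\infty+\beta\le W$ and $\|u'(t)\|_\infty\le MW$. So for small $\kappa$ the hypotheses of Proposition 2.2 hold on $A$. Since $p'+\nabla f(p)=\nabla f(p)-Hu$, condition (R1) gives

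$$Z\le M^2W,\qquad\Gamma\le\sqrt T\,\Gamma\le MW.$$

Integrating (R1) along the segment from $x$ to $p(T)$ gives $f(p(T))\le f(x)+MW$. Thus on $A$ inequality (3) yields

$$f(y(T))\le f(x)-1/K+CK^2\kappa.$$

Take $\kappa=c/K^3$, so that the last term is at most $1/(2K)$ and $A\subset[-1,1]^n$. Then $K^2/\sigma^2\le CK^8n^{2/3}\log^{1/3}n$, and Proposition 2.1 completes the proof. □

### 2.3 Lower bounds

We now show that both the penalty and the spherical step are needed in Theorem 2.3. Part (b) concerns steps drawn from a cube, which is the choice made in [11].

**Theorem 2.5** *For all large $n$ there is a smooth, coercive, separable function $f$ on $\mathcal R^n$, with second and third derivatives bounded independently of $n$, such that $0$ is a local minimizer, $f(0)=0$ and $\min f=-\lfloor n/512\rfloor$. If LOCMIN returns the limit of the steepest descent path of $f$, then the following hold at $x=0$ for every $T$.*

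*(a) Let $\delta=0$. The probability that the line $\{\alpha d:\alpha\in\mathcal R\}$ contains a trial point that would be accepted is at most $\exp(-cn^{2/3})$.*

*(b) Let $0\le\delta\le1/4$, and let $d$ be drawn uniformly from $[-1,1]^n$ instead of the sphere. Then this probability is at most $e^{-cn}$.*

**Proof.** Fix smooth coercive functions $\phi$ and $\psi$ on $\mathcal R$, quadratic for large $|t|$ and with nondegenerate critical points, as follows.

- The function $\phi$ is even, its critical points are $0,\pm1,\pm2$, and $\phi(0)=0$, $\phi(2)=1$, $\phi'(3/2)\le-1$.
- The critical points of $\psi$ are $0,2,3$, and $\psi(0)=0$, $\psi(3)=-1$.

Let $m=\lfloor n/512\rfloor$ and $J=\lfloor\frac13\log_2n\rfloor$. Partition the indices into sets $I,I_0,\dots,I_J$ with $|I|=m$ and

$$n_j:=|I_j|\ge\frac n8\big(2^{-j}+2^{j-J}\big)\ge\frac14n^{5/6}.$$

This is possible for large $n$, since the middle expressions have sum less than $n/2$. Define

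$$f(x)=\sum_{i\in I}\psi(x_i)+\sum_{j=0}^J\sum_{i\in I_j}8^{-j}\phi(2^jx_i).$$

The derivative bounds and the value of $\min f$ are immediate. The coordinates evolve independently, and all the $\phi$ terms are nonnegative.

(a) We may replace $d$ by $\xi$. A coordinate in $I$ gains $1$ if $z_i>2$, and gains nothing otherwise. A coordinate in $I_j$ loses $8^{-j}$ if $|z_i|>2^{-j}$.

Since $\mathrm{Prob}(|\xi_i|>1)>0.3$, Hoeffding's inequality shows that, except with probability $\exp(-cn^{5/6})$, each $I_j$ contains at least $n_j/4$ indices with $|\xi_i|>1$. Except with probability $n\exp(-n^{2/3}/2)$, we also have $\|\xi\|_\infty\le n^{1/3}$.

For $1\le j\le J$ let $Y_j$ be the number of $i\in I$ with $|\xi_i|>2^j$. From $\mathrm{Prob}(|\xi_i|>t)\le e^{-t^2/2}$ we get

$$\mathbf E\exp(4^{j-1}Y_j)\le\exp\big(me^{-4^{j-1}}\big)\le\exp(4m\,4^{-j}).$$

By Markov's inequality,

$$\mathrm{Prob}\big(Y_j\ge8^{-j}n_j/4\big)\le\exp\Big(-\frac n{128}(4^{-j}+2^{-J})+4m\,4^{-j}\Big)\le\exp(-n^{2/3}/128).$$

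Suppose that none of these exceptional events occurs, and let $z=\alpha\xi$.

- If $|\alpha|\ge1$, the loss is at least $n_0/4>m$.
- If $2^{-j}\le|\alpha|<2^{1-j}$ with $1\le j\le J$, the loss is at least $8^{-j}n_j/4$. The gain is at most $Y_j$, which is smaller.
- If $|\alpha|<2^{-J}$, there is no gain, because $2^{J+1}>n^{1/3}$.

In every case the trial is rejected.

(b) If $|\alpha|\le2$, the coordinates in $I$ stay in $[-2,2]$ during steps (2) and (3), so there is no gain. Let $|\alpha|>2$. A coordinate in $I_0$ with $|d_i|\ge3/4$ starts outside $[-3/2,3/2]$. It remains outside, because $\phi'(3/2)+3\delta<0$, and so it ends at $\pm2$. Except with probability $e^{-cn}$, there are at least $n_0/8>m$ such coordinates. □

For this $f$, every local minimizer with value above $(1-\varepsilon)\min f$, where $0<\varepsilon<1$, has a $(1024/\varepsilon)$-move of length at most $3$. Indeed, either a coordinate in $I$ can be moved from $0$ to $3$, or some $\phi$ term exceeds $\varepsilon m/n$ and its coordinate can be reset to $0$.

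Take $R=n$, fix $\varepsilon$, and start at $0$. By Theorems 2.4 and 2.5, the expected number of iterations needed to reach $(1-\varepsilon)\min f$ is $\exp(n^{2/3+o(1)})$ when $\delta=0$ and $T\ge n^{1/3}$. With a small fixed $\delta>0$ and $T$ as in Theorem 2.3, it is polynomial in $n$.

## 3 The molecular cluster problem

We return to (1), with $N\ge2$ and $n=3N$. The set $\Omega$ consists of the configurations of distinct atoms, and no atom is fixed at the origin. The minimum $E_N$ is attained [8, Proposition 3.1]. From now on $c$ and $C$ are absolute constants. We write $x_{ij}=x_i-x_j$ and $r_{ij}=\|x_{ij}\|$.

A configuration is *$a$-separated* if all its distances are at least $a$. Adapting a term from [8], we call a $2/5$-separated local minimizer a *station point*. **We assume that LOCMIN returns station points.**

Any local procedure can be made to do so, by the packing argument used for global minimizers by Xue [13]. Suppose that the least distance is $a<2/5$ and is attained at atom $i$. At most $(2t+1)^3-1$ other atoms lie within distance $ta$ of it. Hence

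$$\sum_{j\ne i}r_{ij}^{-6}\le a^{-6}\int_1^\infty6t^{-7}\big((2t+1)^3-1\big)dt=41.2\,a^{-6},$$

and $\sum_{j\ne i}h(r_{ij})\ge a^{-6}(a^{-6}-83)>1$. Moving atom $i$ to any point at distance at least $1$ from all the others therefore lowers $f$ by more than $1$. We do this, minimize again, and repeat if necessary. The process ends at a station point. The same argument shows that global minimizers are station points.

**Theorem 3.1** *Let $0<\varepsilon<1$, $N\ge2$ and $R=4N^{3/2}$, and suppose that LOCMIN returns station points. Start Algorithm 1 from any configuration of distinct atoms, and let $\tau$ be the number of iterations until $f(x)\le(1-\varepsilon)E_N$.*

*(a) If $0<\delta\le c\varepsilon^{84}$ and $T\ge4\delta^{-1}\log(3N/\delta)$, then $\mathbf E\tau\le N^{C\delta^{-11}}$.*

*(b) If $\delta=0$ and $T\ge(3N)^{1/3}$, then $\mathbf E\tau\le\exp\big(C\varepsilon^{-224}N^{2/3}\log^{1/3}N\big)$.*

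We first verify the smoothness conditions and then construct the moves. We will often use the following consequence of volume counting. If $P\subset\mathcal R^3$ is $1/10$-separated, then for every $z\in\mathcal R^3$

$$\sum_{p\in P,\ \|p-z\|\ge1/10}\|p-z\|^{-4}\le C.\tag{5}$$

In particular $E_N\ge-CN$. A straight chain with unit spacing shows that $E_N\le-(N-1)\le-N/2$.

**Proposition 3.2** *There is an absolute constant $M$ such that every station point $x$ satisfies (R1)–(R3), and (2) holds whenever $x+w$ is $1/5$-separated.*

**Proof.** Let $V(b)=h(\|b\|)$ for $b\in\mathcal R^3\setminus\{0\}$. For $\|b\|\ge1/10$ and $k\le3$ we have $\|D^kV(b)\|\le C\|b\|^{-6-k}$. Take $M\ge40$. Then $p=x+u$ is $3/10$-separated and $p+w$ is $1/10$-separated. We recall that a symmetric matrix with bounded absolute row sums is bounded on both $l_2$ and $l_\infty$. By (5), $\nabla^2f(p)$ is bounded by $C$ in both norms.

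*Condition (R1).* By Taylor's formula, the $i$-th block of $\nabla f(p)-Hu$ has length at most

$$C\|u\|_\infty\sum_{j\ne i}r_{ij}^{-9}(\|u_i\|+\|u_j\|).$$

Now apply (5) and the row sum bound.

*Inequality (2).* Two nonzero points $b,b'$ can be joined by a radial segment and a circular arc, of total length at most $3\|b-b'\|$, on which the norm is at least $\min(\|b\|,\|b'\|)$. Hence

$$\|\nabla V(p_{ij}+w_{ij})-\nabla V(p_{ij})\|\le C\big(\|p_{ij}\|^{-8}+\|p_{ij}+w_{ij}\|^{-8}\big)(\|w_i\|+\|w_j\|).$$

The row sum bound applies again.

*Condition (R2).* Here $y=p+v$ need not be separated. Let $U=\{j:\|v_j\|>1/10\}$. The points $y_i$ with $i\notin U$ are $1/10$-separated. Let $S$ consist of $U$ and of all $i$ such that $\|y_{ij}\|<1/10$ for some $j\in U$. Then $|S|\le C|U|\le C\|v\|^2$. Put $e=g-\nabla^2f(p)v$. By the Cauchy–Schwarz inequality,

$$\sum_{i\in S}\|e_i\|\le|S|^{1/2}\|e\|\le C\|v\|(\|g\|+\|v\|).$$

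For $i\notin S$ write $e_i=\sum_{j\ne i}e^{ij}$, where

$$e^{ij}=\nabla V(y_{ij})-\nabla V(p_{ij})-\nabla^2V(p_{ij})v_{ij}.$$

If $j\notin U$, then $\|v_{ij}\|\le\frac23\|p_{ij}\|$, so $\|e^{ij}\|\le C\|p_{ij}\|^{-9}(\|v_i\|^2+\|v_j\|^2)$. These terms have sum at most $C\|v\|^2$. If $j\in U$, then

$$\|e^{ij}\|\le C\big(\|y_{ij}\|^{-7}+\|p_{ij}\|^{-7}+\|p_{ij}\|^{-8}\|v_j\|\big).$$

By (5), the sum over $i\notin S$ is at most $C(1+\|v_j\|)\le C\|v_j\|^2$. Summing over $j\in U$ proves (R2).

*Condition (R3).* We use weights, as in Davies's method for heat kernels [3]. Fix an atom $k$ and $\mu\in(0,1]$. Let $\Phi$ multiply the $i$-th block by $\varphi_i=(1+\mu\|x_i-x_k\|)^{-2}$. Then $\sum_i\varphi_i^2\le C\mu^{-3}$, and for $i\ne j$

$$|\varphi_i/\varphi_j-1|\le(1+\mu r_{ij})^2-1\le C\mu r_{ij}^2.$$

The diagonal blocks of $\Phi H\Phi^{-1}-H$ vanish, and the others have norm at most $C\mu r_{ij}^{-6}$. So this matrix has $l_2$ norm at most $C\mu$. Since $H$ is positive semidefinite, every solution of $u'=-Hu$ satisfies $\frac d{dt}\|\Phi u\|^2\le2C\mu\|\Phi u\|^2$. Therefore

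$$\|u_k(t)\|\le\|\Phi u(t)\|\le Ce^{C\mu t}\mu^{-3/2}\|u(0)\|_\infty.$$

Taking $\mu=1/(1+t)$ gives (R3). □

To improve a poor configuration we would like to rebuild a small part of it in a better pattern. The difficulty is that the better pattern may need more room, and the surface of the cluster may be far away. We make room by a slight local compression. On average this costs energy only to second order, because the whole cluster is in equilibrium, while the rebuilding gains energy to first order. The shifted grids below are the device of Hochbaum and Maass [5].

**Proposition 3.3** *Let $0<\varepsilon<1$, and let $x$ be a station point with $f(x)>(1-\varepsilon)E_N$. Then there is a vector $w$ such that $x+w$ is $1/5$-separated,*

$$f(x+w)\le f(x)-\varepsilon,\qquad\text{and}\qquad\|w\|\le\min\{C\varepsilon^{-28},\,3N^{3/2}\}.$$

**Proof.** The hypothesis gives $f(x)-E_N>\varepsilon N/2$. We use parameters $\ell\ge1$, $0<\theta\le s\le1/2$ and $L$, with $\theta L\ge6\ell$. They will be fixed in Step 4 as functions of $\varepsilon$ alone. A uniformly shifted cubic grid of side $a$ separates two points at distance $r$ with probability at most $3r/a$.

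*Step 1: connectedness.* At any local minimizer, the graph joining atoms at distance at most $6/5$ is connected. Indeed, $\Delta V=132r^{-14}-60r^{-8}$ is negative for $r>6/5$. If the graph were disconnected, the energy as a function of the translation of one component would have a Hessian with negative trace.

We assume $N\ge L$ until Step 5. By considering a spanning tree, we see that the expected number of occupied cubes in a shifted grid of side $L$ is at most $1+3.6N/L\le5N/L$.

*Step 2: a good block.* Cut a global minimizer by a shifted grid of side $\ell$. By (5), the energies within the cubes have expected sum at most $E_N+CN/\ell$. Hence there is a $2/5$-separated configuration $\mathcal B$ of $k$ atoms, contained in a cube of side $\ell$, with

$$1\le k\le C\ell^3,\qquad f(\mathcal B)\le k\bar e,\qquad\text{where }\bar e=E_N/N+C/\ell.$$

Note that $|\bar e|\le C$.

*Step 3: rebuilding one cube.* Take a shifted grid of side $L$. Independently, take a uniformly shifted periodic family of slabs, perpendicular to the first axis, with thickness $\ell$ and period $\ell/\theta$. Call an atom of $x$ *marked* if it lies in a slab. This has probability $\theta$. A cube $Q$ of the grid meets at most $3\theta L/\ell$ slabs. So the number $m_Q$ of its marked atoms satisfies $m_Q\le C_1\theta L^3$, for an absolute constant $C_1\ge1$.

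For each occupied cube $Q$ we define a configuration $x^Q$ that agrees with $x$ outside $Q$. Contract the unmarked atoms of $Q$ toward its center by the factor $1-s$. This frees a layer of thickness $sL/2$ along each face. One such layer contains

$$\Big\lfloor\frac{sL}{2(\ell+2)}\Big\rfloor\Big\lfloor\frac L{\ell+2}\Big\rfloor^2\ge\frac{sL^3}{432\,\ell^3}$$

disjoint cubic cells of side $\ell+2$. We set

$$\theta=\frac{s}{432\,C_1\ell^3},\tag{6}$$

so that there are at least $m_Q$ cells. Arrange the marked atoms of $Q$ as $\lfloor m_Q/k\rfloor$ copies of $\mathcal B$ and fewer than $k$ single atoms. Put each of these pieces in the central cube of side $\ell$ of a cell of its own.

The pieces, the contracted part and the set of atoms outside $Q$ are at distance at least $1$ from one another. So $x^Q$ is $1/5$-separated, and all interactions between these parts are negative. Therefore

$$f(x^Q)-f(x)\le\sum_{\substack{i<j\text{ both in }Q\\\text{and unmarked}}}h((1-s)r_{ij})+m_Q\bar e+C\ell^3-\sum_{\substack{i<j\\i\text{ or }j\text{ in }Q}}h(r_{ij}).\tag{7}$$

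*Step 4: averaging.* We sum (7) over the occupied cubes and take expectations.

The probability that $j$ is marked and $i$ is not is at most $\theta r_{ij}/\ell$. So the probability that $i$ and $j$ are both unmarked and lie in the same cube differs from $1-\theta$ by at most $r_{ij}(\theta/\ell+3/L)$. By (5), the first term of (7) contributes at most

$$(1-\theta)f((1-s)x)+CN(\theta/\ell+1/L).$$

The function $t\mapsto f(tx)$ is stationary at $t=1$, and its second derivative is at most $CN$ on $[1/2,1]$. Hence $f((1-s)x)\le f(x)+Cs^2N$.

The second term contributes $\theta N\bar e$. By Step 1, the third contributes at most $C\ell^3N/L$. In the last term each pair is counted once, or twice if the grid separates it. By (5) this term contributes at most $-f(x)+CN/L$. Using Step 1 again, we obtain

$$\mathbf E\sum_Q\big(f(x^Q)-f(x)+1\big)\le-\theta\big(f(x)-E_N\big)+C_2N\Big(\frac\theta\ell+s^2+\frac{\ell^3}L\Big),\tag{8}$$

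where $C_2\ge1$ is an absolute constant. Now choose

$$\ell=\frac{6C_2}\varepsilon,\qquad s=\frac{\varepsilon}{2592\,C_1C_2\ell^3},\qquad L=\frac{6C_2\ell^3}{\theta\varepsilon},$$

with $\theta$ given by (6). The constraints on the parameters hold, and $L\le C\varepsilon^{-11}$. Each of the three error terms in (8) equals $\theta\varepsilon N/6$, so the right side is negative.

Thus $f(x^Q)<f(x)-1$ for some choice of the shifts and some $Q$. The vector $w=x^Q-x$ moves at most $\min(N,CL^3)$ atoms, each by at most $\sqrt3L\le\sqrt3N$. This gives both bounds on $\|w\|$.

*Step 5: the case $N<L$.* Let $x+w$ be a global minimizer whose first atom is at $x_1$. By the connectedness in Step 1, each atom moves by at most $2.4N$. So $\|w\|\le2.4N^{3/2}\le2.4L^{3/2}$. The decrease in energy exceeds $\varepsilon N/2\ge\varepsilon$. □

**Proof of Theorem 3.1.** Let $K=C\varepsilon^{-28}$, with $C\ge1$ as in Proposition 3.3. By Propositions 3.2 and 3.3, every iterate before time $\tau$ satisfies (R1)–(R3) and has a $K$-move $w$ with $\|w\|+\sqrt{3N}\le R$. In case (a) we choose $c$ so that $\delta\le1/(4K^3)$.

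By Theorem 2.3 or Theorem 2.4, each such iteration decreases $f$ by at least $1/(2K)$ with conditional probability at least $q$, where $q$ is the bound stated in that theorem.

At a station point, stationarity of $t\mapsto f(tx)$ gives $\sum r_{ij}^{-12}=\sum r_{ij}^{-6}$, so $f(x)<0$. The energy of the iterates never increases and is at least $-CN$. Hence at most $CKN$ such decreases can occur, and $\mathbf E\tau\le CKN/q$. Substituting the two values of $q$ gives (a) and (b). □

## 4 Concluding remarks

We have shown that a random search with spherical steps, followed by penalized steepest descent and a safeguarded local minimization, approximates the least Lennard-Jones energy to any fixed relative accuracy in polynomially many iterations. The proof uses no information about the structure of the optimal clusters.

The bounds extend to the high level parallel scheme of [8], in which $n_p$ processors make independent trials from a common center and the best result is kept. The success probability $q$ becomes $1-(1-q)^{n_p}$. The expected number of rounds is then at most $C\varepsilon^{-28}N(1+1/(n_pq))$. In case (a), polynomially many processors therefore bring the number of rounds down to $O(N)$ for fixed $\varepsilon$ and $\delta$.

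The results have clear limits. The powers of $1/\varepsilon$ are far too large to guide a computation, so the theorem describes only the growth in $N$. We count local minimizations and not arithmetic operations. The first phase is exact steepest descent, whereas the experiments in [8] use the BFGS method. We make no claim about finding the exact global minimizer.

Finally, the lower bounds concern a constructed function and not problem (1). We leave open whether, for fixed $\varepsilon$, there are Lennard-Jones station points from which the algorithm without the penalty needs more than polynomially many iterations.
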